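\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[square,numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\mbar}{\overline{m}}

\title{\textbf{The Minimax Rates of Competing Bandits\\ in Matching Markets}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bandit learner acting alone can guarantee regret of order $\sqrt n$ over $n$ rounds, however close its arms are. In a matching market, a near tie for one agent can cause linear regret for another, and guarantees for general markets degrade as $1/\Delta^2$ with the smallest gap $\Delta$. We determine the minimax stable regret for every choice of the arms' priorities and every set of preference profiles that the agents might have, up to factors polynomial in the size of the market and in $\log n$. Unless no learning is needed, the regret is $n^{1/(2-2^{-d})}$, where $d\in\{0,1,2,\dots,\infty\}$ is the length of an elimination process on matchings. The possible rates are therefore $n$, $n^{2/3}$, $n^{4/7}$, $n^{8/15},\dots$ and $\sqrt n$, and all of them occur. Likewise, the optimal dependence on the gap is one of $\Delta^{-2}$, $\Delta^{-4/3}$, $\Delta^{-8/7},\dots$ and $\Delta^{-1}$. One algorithm attains all of these rates without being given $d$ or $\Delta$.
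\end{abstract}

\section{Introduction}

When learners share scarce resources, the cost of an experiment need not fall on the learner who benefits from it. Liu, Mania and Jordan~\cite{LMJ20} captured this in a model of \emph{competing bandits}. There are $N$ agents who learn their preferences over $K$ arms from noisy rewards, each arm serves one agent at a time, and each agent compares its earnings with what it would receive in a stable matching of the true market.

Their most surprising finding was a departure from single-agent bandits. An agent who is almost indifferent between two arms loses almost nothing by confusing them. Yet its preference may decide whether some other agent is entitled to a good arm or a bad one. For this reason their regret bounds scale with $1/\Delta^2$ in place of the familiar $1/\Delta$, and they showed that their explore-then-commit platform has no counterpart of the problem-independent $\sqrt n$ guarantee. In two specially structured markets, however, they recovered the single-agent dependence on the gaps.

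Much later work has improved the coefficient of $\log(n)/\Delta^2$, in general markets and under structural assumptions on preferences \cite{SBS21,BSS21,MMS22,ZWF22,KL23,KWL24}. These bounds are vacuous once a single relevant gap falls below $n^{-1/2}$. Work on small gaps has mostly changed the goal, by adding transfers, measuring instability, or settling for a fraction of the stable payoff \cite{CS22,JWWJS21,LMMP24}. A basic question has remained: \emph{for which markets can stable regret be controlled regardless of the gaps, and at what rate?}

We answer this question for the original notion of regret and for arbitrary ordinal assumptions on preferences. Our contributions are the following.

\begin{itemize}[leftmargin=*]
\item We attach to every set of preference profiles a combinatorial \emph{depth} $d$, and prove that the minimax stable regret is $n^{1/(2-2^{-d})}$ up to factors polynomial in $N$, $K$ and $\log n$. A variant of the depth determines the optimal power of $1/\Delta$ (Theorem~\ref{thm:main}).
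\item We show that every depth occurs. Depth $d$ already arises with $3d$ agents, a unique stable matching, and only $d$ unknown pairwise comparisons (Theorem~\ref{thm:all}). Competition thus creates infinitely many distinct exploration-exploitation trade-offs.
\item We give one platform that attains all of these rates. Run with no assumption on preferences, it adapts to the depth of the near ties in the market it faces (Theorem~\ref{thm:upper} and Corollary~\ref{cor:ties}).
\item We show that the rates are unchanged without a platform if agents see each other's actions, and that they can deteriorate to linear if agents do not (Proposition~\ref{prop:decent}).
\end{itemize}

\paragraph{Near ties in labor markets}
Suppose an employer has first call on two workers of nearly equal skill, while a rival can use only one of them. A platform can protect the rival by always giving the first employer the other worker. But then it never finds out whether the first employer is being slightly shortchanged, and finding out is costly to the rival. This tension gives the rate $n^{2/3}$. In a larger market the platform may be able to lend the rival a substitute during the experiment, at a small and uncertain cost to a third employer. Estimating that cost calls for a further experiment, and so on. The depth counts the links in such a chain, and each link lowers the exponent.

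\section{Problem setting}

There are agents $p_1,\dots,p_N$ and $K\ge\max\{N,2\}$ arms. Every arm has a known strict ranking of the agents. A \emph{market} $\mu$ specifies mean rewards $\mu_i(a)\in[0,1]$, which for each agent are distinct. In round $t$ a matching $m_t$ is played. If $m_t(i)=a$, then $p_i$ receives an independent Gaussian reward with mean $\mu_i(a)$ and variance one. Our upper bounds need only $1$-sub-Gaussian rewards. An unmatched agent receives nothing, and we write $\mu_i(\emptyset)=0$. A matching is \emph{complete} if it matches every agent, and $\M$ is the set of complete matchings. The \emph{gap} of a market is
\[
\Delta(\mu)=\min_i\min_{a\ne a'}|\mu_i(a)-\mu_i(a')|.
\]

A \emph{profile} $P$ consists of a strict ranking of the arms for each agent. We write $P(\mu)$ for the profile induced by $\mu$, and $\mbar_P\in\M$ for the agent-optimal stable matching of $P$ \cite{GS62}. We call $\mbar_P(i)$ the \emph{benchmark} of $p_i$ in $P$, and set $v_i(\mu)=\mu_i(\mbar_{P(\mu)}(i))$. The agent-optimal stable regret of \cite{LMJ20} and its one-sided version are
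\[
R_i(n)=\E\sum_{t=1}^n\bigl(v_i(\mu)-\mu_i(m_t(i))\bigr),\qquad
R_i^+(n)=\E\sum_{t=1}^n\bigl(v_i(\mu)-\mu_i(m_t(i))\bigr)^+ .
\]
In $R_i$, rounds on arms better than the benchmark offset losses, so $R_i\le R_i^+$. We prove the upper bounds of our main theorem for $R_i^+$ and the lower bounds for $R_i$, so the theorem holds for both. Its proof uses only that $\mbar_P$ is a complete matching determined by $P$. It therefore applies to agent-pessimal regret as well, with the depth computed for that benchmark.

A \emph{domain} $\D$ is a nonempty set of profiles, and $\Theta(\D)$ is the set of markets whose profile lies in $\D$. The domain records what is known in advance. It may contain all profiles, or those satisfying a structural condition as in \cite{BSS21,MMS22}, or all ways of breaking some given ties. It places no restriction on the gaps. The minimax regret is
\[
R^*(n,\D)=\inf_{\text{platforms}}\ \sup_{\mu\in\Theta(\D)}\ \max_i R_i(n).
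\]
A domain is \emph{trivial} if one matching gives every agent its benchmark or a better arm in every profile of $\D$. Playing that matching incurs no positive regret.

\paragraph{Centralized:} A platform knows $\D$ and $n$ and chooses the matchings. Our platform asks the agents for their empirical means. Our lower bounds allow the platform to see every reward and to leave agents unmatched.

\paragraph{Decentralized:} Each agent selects an arm, and each arm serves the applicant it ranks highest. With \emph{partial information}, agents see everyone's selections. With \emph{no information}, an agent sees only whether it was served and its own reward.

\medskip
Throughout, $n\ge2$, and $c,C$ denote positive absolute constants.

\section{Minimax regret with a platform}

\subsection{The depth of a domain}

Let each agent $p_i$ name a profile $P^i\in\D$, which we call its \emph{claim}. One may think of $P^i$ as the account of everyone's preferences that entitles $p_i$ to the most. The claims define sets of matchings $\M=\M_0\supseteq\M_1\supseteq\cdots$ as follows.

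Given $\M_j$, let $G_j(i)=\{m(i):m\in\M_j\}$ be the arms that $p_i$ can still receive, and let $G_j$ be the set of pairs $(i,a)$ with $a\in G_j(i)$. A set $L\subseteq G_j(i)$ is \emph{removable} for $p_i$ if
\begin{enumerate}[label=(R\arabic*),leftmargin=3em]
\item in its own claim $P^i$, agent $p_i$ ranks every arm of $L$ strictly below its benchmark $\mbar_{P^i}(i)$;
\item in every claim $P^1,\dots,P^N$, agent $p_i$ ranks every arm of $L$ below every arm of $G_j(i)\setminus L$.
\end{enumerate}
The empty set is removable, and by (R2) the removable sets are nested. Let $L_j(i)$ be the largest one, and put
\[
\M_{j+1}=\{m\in\M_j:\ m(i)\notin L_j(i)\text{ for all } i\}.
\]
The process can continue for several steps. When one agent refuses some arms, other agents lose options, and a set that failed (R2) may come to satisfy it.

The \emph{depth} $d$ of $\D$ is the least $j$ such that $\M_{j+1}=\emptyset$ for some choice of claims. It is $\infty$ if there is no such $j$. We say that the claims \emph{agree on} $G_j$ if, for each $i$, they all give $p_i$ the same ranking of $G_j(i)$. The \emph{strict depth} $d^*$ is the least $j$ such that some claims have $\M_{j+1}=\emptyset$ and agree on $G_j$, again with $d^*=\infty$ if there is none. We have
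\begin{equation}\label{eq:depths}
\max\{1,d\}\le d^*\le d+1,\qquad\text{and}\qquad d^*\le NK\ \text{ if } d<\infty .
\end{equation}
Indeed, claims that agree on $G_0$ are all the same profile $P$, and then $\mbar_P$ is never removed. All claims agree on the empty set. Finally, a step that removes no pair repeats forever, so a finite depth is less than $NK$.

Define
\[
\alpha_j=\frac1{2-2^{-j}}\quad(j\ge0),\qquad
\kappa_j=\frac{\alpha_j}{1-\alpha_j}=\frac1{1-2^{-j}}\quad(j\ge1),
\]
with $\alpha_\infty=1/2$ and $\kappa_\infty=1$.

\begin{theorem}\label{thm:main}
Fix any rankings of the agents by the arms, and let $\D$ be a nontrivial domain with depth $d$ and strict depth $d^*$.
\begin{enumerate}[label=(\alph*)]
\item For every horizon $n$,
\[
\frac{c}{(NK)^2}\,n^{\alpha_d}\ \le\ R^*(n,\D)\ \le\ CNK^2\log^3(nK)\,n^{\alpha_d}.
\]
\item The platform attaining this upper bound also satisfies, for every $\mu\in\Theta(\D)$ and every $i$,
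\[
R_i(n)\le CNK^2\log^3(nK)\,\Delta(\mu)^{-\kappa_{d^*}}.
\]
Conversely, let $0<\Delta\le c/(NK)^3$. There is a horizon $n\le\Delta^{-3}$ at which every platform has $\max_iR_i(n)\ge c\,(NK)^{-8}\Delta^{-\kappa_{d^*}}$ in some market $\mu\in\Theta(\D)$ with $\Delta(\mu)\ge\Delta$.
\end{enumerate}
\end{theorem}

The upper bounds are proved in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}. Table~\ref{tab:rates} lists the rates. In particular, whenever sublinear regret is possible uniformly over a domain, regret $\widetilde O(n^{2/3})$ is possible.

\begin{table}[h]
\centering
\begin{tabular}{lccccccc}
\toprule
$j$ & $0$ & $1$ & $2$ & $3$ & $4$ & $\cdots$ & $\infty$\\
\midrule
Minimax regret when $d=j$ & $n$ & $n^{2/3}$ & $n^{4/7}$ & $n^{8/15}$ & $n^{16/31}$ & $\cdots$ & $n^{1/2}$\\
Gap dependence when $d^*=j$ & & $\Delta^{-2}$ & $\Delta^{-4/3}$ & $\Delta^{-8/7}$ & $\Delta^{-16/15}$ & $\cdots$ & $\Delta^{-1}$\\
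\bottomrule
\end{tabular}
\caption{The possible rates of stable regret on nontrivial domains.}
\label{tab:rates}
\end{table}

To see where the exponents come from, suppose the platform can afford regret $\rho$. It can then sample every pair about $\rho$ times, which gives accuracy $\rho^{-1/2}$. The matchings of $\M_1$ are those that cost at most about $\rho^{-1/2}$ per round at this accuracy, so they can be played $\rho^{3/2}$ times. This improves the estimates, but only on $G_1$. Continuing in this way, the matchings of $\M_j$ can be played $\rho^{2-2^{-j}}$ times. The last nonempty set must fill the horizon, so $\rho^{2-2^{-d}}=n$.

\begin{example}[Depth zero]\label{ex:zero}
Let three arms all rank $p_1\succ p_2\succ p_3$, and let $\D$ consist of the two profiles
\[
p_1:\{a_1,a_2\}\succ a_3,\qquad p_2:a_1\succ a_3\succ a_2,\qquad p_3:a_2\succ a_3\succ a_1,
\]
where braces indicate that either order is possible. Agent $p_2$ claims that $p_1$ prefers $a_2$, and refuses everything but $a_1$. Agent $p_3$ claims the opposite, and refuses everything but $a_2$. Since $p_1$ refuses $a_3$, we get $\M_1=\emptyset$. Regret is linear on this domain and on every domain containing it. The underlying conflict is that of \cite[Example~1]{LMMP24}.
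\end{example}

\begin{example}[Infinite depth]\label{ex:inf}
Let the arms' rankings be arbitrary, and let $\D$ contain the profiles in which the agents have distinct favorite arms. Each agent's benchmark is then its favorite, and $\D$ is nontrivial. Suppose the matchings $\mbar_{P^1},\dots,\mbar_{P^N}$ all lie in $\M_j$. A removable set containing $\mbar_{P^h}(i)$ would be all of $G_j(i)$ by (R2). It would then contain $\mbar_{P^i}(i)$, contrary to (R1). So these matchings are never removed, and the rate is $\sqrt n$.
\end{example}

\begin{example}[A chain of $d$ ties]\label{ex:chain}
Fix an integer $d\ge1$. There are agents $u_l,r_l$ and arms $a_l,c_l$ for $1\le l\le d$, agents $s_l$ and arms $b_l$ for $1\le l<d$, and one more agent $z$ and arm $e$. Thus $N=K=3d$. The rankings begin as follows:
\begin{align*}
u_l&:\ b_l\succ\{a_l,c_l\} & a_l&:\ u_l\succ r_l\\
r_l&:\ b_{l-1}\succ c_l\succ a_l & c_l&:\ u_l\succ r_l\\
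s_l&:\ a_l\succ a_{l+1}\succ b_l & b_l&:\ s_l\succ z\\
z&:\ b_1\succ\cdots\succ b_{d-1}\succ e & e&:\ z .
\end{align*}
The nonexistent arms $b_0$ and $b_d$ are omitted, and each list is completed in a fixed way. The domain $\D_d$ consists of the $2^d$ ways of ordering the pairs in braces.

Letting $u_l$ try $c_l$ displaces $r_l$. For $l=1$ this is expensive. For $l>1$ the displaced agent can be given $b_{l-1}$, but then $u_{l-1}$ must use one of two arms whose order is itself uncertain.
\end{example}

\begin{theorem}\label{thm:all}
Every profile of $\D_d$ has a unique stable matching, and the depth and strict depth of $\D_d$ both equal $d$. Together with Examples~\ref{ex:zero} and~\ref{ex:inf}, this shows that every rate in Table~\ref{tab:rates} occurs.
\end{theorem}

The proof is in Appendix~\ref{app:chain}.

\subsection{The Cheapest-Batch Platform}\label{sec:upper}

Let $T_{i,a}$ be the number of samples that $p_i$ has from arm $a$, and let $\hmu_i(a)$ be their mean. Put $\beta=8\log(2NKn^2)$ and $r_{i,a}=\sqrt{\beta/T_{i,a}}$. The set of plausible markets and the worst plausible loss of a pair are
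\[
B=\bigl\{\theta\in\Theta(\D):|\theta_i(a)-\hmu_i(a)|\le r_{i,a}\text{ for all }i,a\bigr\},\qquad
\ell(i,a)=\sup_{\theta\in B}\bigl(v_i(\theta)-\theta_i(a)\bigr)^+ ,
\]
with $\ell=0$ if $B$ is empty. For $m\in\M$ define
\[
T(m)=\min_iT_{i,m(i)},\qquad \operatorname{price}(m)=T(m)\cdot\max_i\ell(i,m(i)).
\]
Playing $m$ for $T(m)$ rounds doubles the data on its least sampled pair. The price is the most that any agent can plausibly lose in those rounds. The platform, shown in Table~\ref{tab:alg}, always picks the cheapest such batch.

\begin{table}[h]
\centering
\begin{tabular}{rl}
\toprule
& \textbf{input:} the domain $\D$, the arms' rankings, the horizon $n$\\
1: & Assign arms cyclically for $K$ rounds, so that every pair is sampled once.\\
2: & \textbf{repeat} until round $n$ has been played\\
3: & \quad Collect the empirical means and choose $m\in\M$ of least price.\\
4: & \quad Play $m$ for $T(m)$ rounds.\\
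\bottomrule
\end{tabular}
\caption{The Cheapest-Batch Platform.}
\label{tab:alg}
\end{table}

Its guarantee depends only on the part of the domain near the true market.

\begin{theorem}\label{thm:upper}
Let $\mu\in\Theta(\D)$ and $\Gamma\in(0,1]$. Let $d$ and $d^*$ be the depth and strict depth of
\[
\D'=\{P(\theta):\ \theta\in\Theta(\D),\ \|\theta-\mu\|_\infty\le\Gamma\}.
\]
Under the Cheapest-Batch Platform, every agent has
\[
R_i^+(n)\le CNK^2\log^3(nK)\Bigl(\Gamma^{-2}+\min\bigl\{n^{\alpha_d},\ \Delta(\mu)^{-\kappa_{d^*}}\bigr\}\Bigr).
\]
\end{theorem}

The platform does not use $\Gamma$, so the bound holds for all $\Gamma$ at once. For $\Gamma=1$ we have $\D'=\D$, which gives both upper bounds of Theorem~\ref{thm:main}.

\subsubsection{Proof of Theorem~\ref{thm:upper}}

Write $\Delta=\Delta(\mu)$. In the next two lemmas we fix the start of a batch and assume that $\mu\in B$. Call a pair $(i,a)$ \emph{sharp} if $r_{i,a}<\Delta/4$. The confidence interval of a sharp pair contains $\mu_i(a)$ and has length less than $\Delta/2$. Hence all markets in $B$ rank the sharp arms of each agent in the same way.

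The first lemma turns the confidence set into claims.

\begin{lemma}\label{lem:claims}
There are $\theta^1,\dots,\theta^N\in B$ such that the claims $P^i=P(\theta^i)$ have the following property. Suppose $\M_j\ne\emptyset$, and let $r$ be the largest radius $r_{i,a}$ over $G_j$. Then every $(i,a)\in G_{j+1}$ has $\ell(i,a)\le(2K+5)r$, and has $\ell(i,a)=0$ if $r<\Delta/4$.
\end{lemma}

\begin{proof}
Fix $i$ and let $\bar v_i=\sup_{\theta\in B}v_i(\theta)$. For $\theta\in B$, let $S_i(\theta)$ be the set of sharp arms $a$ with $\theta_i(a)<v_i(\theta)$. These sets are bottom segments of a common order, so one of them, say $S_i$, contains all the others. We choose $\theta^i\in B$ with
\begin{equation}\label{eq:claim}
S_i(\theta^i)=S_i\qquad\text{and}\qquad v_i(\theta^i)\ge\bar v_i-\Delta .
\end{equation}
To do so, take $\theta',\theta''\in B$ with $S_i(\theta')=S_i$ and $v_i(\theta'')\ge\bar v_i-\Delta/2$. If $S_i(\theta'')=S_i$, then $\theta''$ works. Otherwise pick $a\in S_i\setminus S_i(\theta'')$. Then
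\[
v_i(\theta')>\theta'_i(a)>\theta''_i(a)-\Delta/2\ge v_i(\theta'')-\Delta/2\ge\bar v_i-\Delta,
\]
so $\theta'$ works.

Suppose $r<\Delta/4$. All arms of $G_j(i)$ are sharp, so $S_i\cap G_j(i)$ satisfies (R2). It satisfies (R1) by \eqref{eq:claim}. An arm $a\in G_{j+1}(i)$ is therefore sharp and lies in no $S_i(\theta)$. This means $\ell(i,a)=0$.

Suppose $r\ge\Delta/4$. Consider $a\in G_j(i)$ with $\hmu_i(a)<v_i(\theta^i)-2Kr$. The estimates of the other arms cut $[\hmu_i(a),v_i(\theta^i)]$ into at most $K$ pieces. So this interval contains an open interval $(x,y)$ with $y-x>2r$ that contains no estimate. Let $L$ be the set of arms of $G_j(i)$ with estimate at most $x$. In every market of $B$, the arms of $L$ have mean at most $x+r$, and the other arms of $G_j(i)$ have mean at least $y-r>x+r$. This gives (R2), and $x+r<y\le v_i(\theta^i)$ gives (R1). Since $a\in L$, the arm $a$ is removed.

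Hence every $a\in G_{j+1}(i)$ has $\hmu_i(a)\ge v_i(\theta^i)-2Kr$. For every $\theta\in B$, \eqref{eq:claim} then gives
\[
v_i(\theta)-\theta_i(a)\le\bar v_i-\hmu_i(a)+r\le\Delta+2Kr+r\le(2K+5)r.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:price}
Let $H=(2K+5)\sqrt\beta$. The least price $\pi$ satisfies
\[
\pi\le\frac{4\beta}{\Gamma^2}+H\min\Bigl\{n^{\alpha_d},\ \bigl(4\sqrt\beta/\Delta\bigr)^{\kappa_{d^*}}\Bigr\}.
\]
\end{lemma}

\begin{proof}
We may assume $\pi>0$. Every pair lies in a complete matching and $\ell\le1$, so $\pi\le T_{i,a}$ for all $i,a$. If some radius exceeds $\Gamma/2$, this gives $\pi\le4\beta/\Gamma^2$. Otherwise every market in $B$ is within $\Gamma$ of $\mu$, and the claims of Lemma~\ref{lem:claims} belong to $\D'$.

In that case $\M_j\neq\emptyset$ for every integer $j\le d$. Let $t_j$ be the least count $T_{i,a}$ over $G_j$, and let $m^j\in\M_j$ contain a pair that attains it. Then $T(m^j)=t_j$. We have $\pi\le t_0$, and Lemma~\ref{lem:claims} gives
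\[
\pi\le\operatorname{price}(m^j)\le H\,t_j/\sqrt{t_{j-1}}\qquad(1\le j\le d).
\]
Put $\rho=\pi/H$. Then $t_0\ge\rho$ and $t_j\ge\rho\sqrt{t_{j-1}}$, so by induction
\begin{equation}\label{eq:growth}
t_j\ge\rho^{\,2-2^{-j}}\qquad(0\le j\le d).
\end{equation}
Since $t_j\le n$, we obtain $\rho\le n^{\alpha_d}$, letting $j\to\infty$ if $d=\infty$.

Now let $j$ be an integer with $1\le j\le d^*$, so that $j-1\le d$ by \eqref{eq:depths}. Suppose $t_{j-1}>16\beta/\Delta^2$. Then all pairs of $G_{j-1}$ are sharp, so the claims agree on $G_{j-1}$. As $j-1<d^*$, the set $\M_j$ is nonempty. By Lemma~\ref{lem:claims} its members have price zero, contradicting $\pi>0$. Thus $t_{j-1}\le16\beta/\Delta^2$, and \eqref{eq:growth} gives $\rho\le(4\sqrt\beta/\Delta)^{\kappa_j}$. Take $j=d^*$, or let $j\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For a fixed pair and a fixed number of samples, the empirical mean is off by more than half the radius with probability at most $2e^{-\beta/8}=1/(NKn^2)$. So with probability at least $1-1/n$,
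\begin{equation}\label{eq:good}
|\hmu_i(a)-\mu_i(a)|\le r_{i,a}/2\quad\text{for all }i,a\text{ at the start of every batch}.
\end{equation}
The complementary event contributes at most $1$ to $R_i^+(n)$, and the first $K$ rounds contribute at most $K$. Under \eqref{eq:good} we always have $\mu\in B$, so each batch contributes at most its price. Every completed batch at least doubles one of $NK$ counts, so there are at most $NK\log_2n+1$ batches. The theorem follows from Lemma~\ref{lem:price}, since $\kappa_{d^*}\le2$ and $\beta\le C\log(nK)$.
\end{proof}

\subsection{Lower bounds}\label{sec:lower}

A lower bound on $R_i$ must overcome an obstacle that is absent for a single agent. The platform may repay an agent for an expensive experiment by later giving it an arm better than its benchmark. We rule this out by building one market for each agent, in which that agent's benchmark is worth almost as much as its best arm. A matching that survives many elimination steps will be cheap in these markets, but it will also reveal little about which of them is the true one.

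\begin{theorem}\label{thm:lower}
Let $\D$ be nontrivial, with depth $d$ and strict depth $d^*$, and let $k\in\{d,d^*\}$. For every $n$ and every platform there is $\mu\in\Theta(\D)$ with
\[
\max_iR_i(n)\ge\frac{n^{\alpha_k}}{128(NK)^2}.
\]
If $k=d^*$, the market can be chosen with $\Delta(\mu)\ge n^{\alpha_k-1}/A$, where $A=128(NK)^3$.
\end{theorem}

The case $k=d$ is the lower bound in Theorem~\ref{thm:main}(a). For part (b), take $k=d^*$, assume $A\Delta\le1/2$, and set $n=\lfloor(A\Delta)^{-1/(1-\alpha_k)}\rfloor$. Since $\alpha_k\le2/3$, we have $2\le n\le\Delta^{-3}$. Moreover $n^{\alpha_k-1}/A\ge\Delta$ and $n^{\alpha_k}\ge\frac12(A\Delta)^{-\kappa_k}\ge\Delta^{-\kappa_k}/(2A^2)$. So Theorem~\ref{thm:lower} completes the proof of Theorem~\ref{thm:main}.

\subsubsection{Proof of Theorem~\ref{thm:lower}}

We first isolate the change of measure. Here matchings need not be complete.

\begin{lemma}\label{lem:measure}
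Let $\mu^1,\dots,\mu^J$ be markets, let $i_1,\dots,i_J$ be agents, and let $\mu^0$ be any array of means. Let $\rho\ge1$ and $\sigma>0$. Suppose every matching $m$ has a label $h(m)\in\{1,\dots,J\}$ and a weight $w(m)\in[\rho/n,1]$ such that, for all $m$ and all $h\in\{1,\dots,J\}$,
\begin{align}
\frac12\sum_i\bigl(\mu^h_i(m(i))-\mu^0_i(m(i))\bigr)^2&\le\frac{w(m)}{8J\rho},\label{eq:info}\\
v_{i_h}(\mu^h)-\mu^h_{i_h}(m(i_h))&\ge\sigma\Bigl(w(m)\ind\{h(m)=h\}-\frac{\rho}{8Jn}\Bigr).\label{eq:loss}
\end{align}
Then for every platform there is an $h$ such that $R_{i_h}(n)\ge\sigma\rho/(8J)$ in the market $\mu^h$.
\end{lemma}

\begin{proof}
Let $\tau$ be the first round at which the total weight of the matchings played reaches $\rho$. Then $\tau\le n$, and the total weight at time $\tau$ lies in $[\rho,2\rho]$. Let $F_h\in[0,1]$ be the fraction of this total that carries label $h$. Write $\E_h$ for expectation under $\mu^h$. Since $\sum_hF_h=1$, some $h$ has $\E_0F_h\ge1/J$.

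Let $f$ and $g$ be the densities of the history up to time $\tau$ under $\mu^0$ and $\mu^h$. The left side of \eqref{eq:info} is the relative entropy of one round. The chain rule therefore gives $\mathrm{KL}(f\|g)\le2\rho/(8J\rho)=1/(4J)$. Using $f\le2g+2(\sqrt f-\sqrt g)^2$ and $\int(\sqrt f-\sqrt g)^2\le\mathrm{KL}(f\|g)$, we get
\[
\frac1J\le\E_0F_h\le2\,\E_hF_h+\frac1{2J}.
\]
Hence $\E_hF_h\ge1/(4J)$. Summing \eqref{eq:loss} over all $n$ rounds yields
\[
R_{i_h}(n)\ge\sigma\Bigl(\rho\,\E_hF_h-\frac\rho{8J}\Bigr)\ge\frac{\sigma\rho}{8J}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower} for finite $k$]
Fix claims $P^1,\dots,P^N$ with $\M_{k+1}=\emptyset$. If $k=d^*$, choose them to agree on $G_k$. Put
\[
J=N,\qquad i_h=h,\qquad\rho=n^{\alpha_k},\qquad\sigma=\frac1{2N(k+2)},\qquad\gamma_j=\rho^{-(1-2^{-j})}.
\]
Then $1=\gamma_0\ge\gamma_1\ge\cdots$, with $\gamma_{j+1}^2=\gamma_j/\rho$ and $\gamma_k=\rho/n$. Let $\eta=\gamma_k/(8N)$ if $k=d^*$, and $\eta=\gamma_{k+1}/(8N)$ otherwise.

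\emph{The markets.} For $0\le j\le k$, let $x^h_j(i,a)=0$ if, in the profile $P^h$, agent $p_i$ ranks $a$ at or below some arm of $L_j(i)$. Let $x_j^h(i,a)=1$ otherwise. These indicators have three properties.
\begin{enumerate}[label=(\roman*)]
\item $x_j^h(i,\cdot)$ is weakly larger on arms that $p_i$ ranks higher in $P^h$.
\item For $a\in G_j(i)$ we have $x^h_j(i,a)=\ind\{a\notin L_j(i)\}$ for every $h$, by (R2).
\item $x^h_j(h,\mbar_{P^h}(h))=1$, by (R1).
\end{enumerate}
To break ties, define $y^h(i,\cdot)$ as follows. Give the value $q/(K+1)$ to the $q$th lowest arm of $G_k(i)$ in $P^h$. Space the arms outside $G_k(i)$ that lie above exactly $q$ arms of $G_k(i)$ evenly, in the order of $P^h$, strictly between $q/(K+1)$ and $(q+1)/(K+1)$. The values lie in $[0,1]$, follow the ranking in $P^h$, and are at least $(K+1)^{-2}$ apart. If the claims agree on $G_k$, the values on $G_k$ do not depend on $h$. Set
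\[
\mu^h_i(a)=\sigma\Bigl(\sum_{j=0}^k\gamma_j\,x^h_j(i,a)+\eta\,y^h(i,a)\Bigr),\qquad\mu^0=\mu^1 .
\]
These means lie in $[0,1]$, and $P(\mu^h)=P^h$ by (i).

\emph{Labels and weights.} If $m$ is complete, its \emph{level} is the unique $j\le k$ with $m\in\M_j\setminus\M_{j+1}$, and $h(m)$ is an agent $h$ with $m(h)\in L_j(h)$. If $m$ is incomplete, its level is $0$ and $h(m)$ is an unmatched agent. A matching of level $j$ has weight $w(m)=\gamma_j$.

\emph{Condition \eqref{eq:info}.} The pairs of a matching of level $j$ lie in $G_j\subseteq\dots\subseteq G_0$. By (ii), the terms with index at most $j$ are the same in all the markets on these pairs. There are at most $k+1$ other terms, including the tie-breaking term, and each varies by at most $\gamma_{j+1}$. For the tie-breaking term this holds because $\eta\le\gamma_{j+1}$ unless $j=k=d^*$, and in that case the term does not vary. So the means on these pairs differ by at most $\gamma_{j+1}/(2N)$. The left side of \eqref{eq:info} is at most
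\[
\frac N2\cdot\frac{\gamma_{j+1}^2}{4N^2}=\frac{\gamma_j}{8N\rho}.
\]

\emph{Condition \eqref{eq:loss}.} Set $x^h_j(i,\emptyset)=y^h(i,\emptyset)=0$. By (iii),
\[
v_h(\mu^h)-\mu^h_h(m(h))\ge\sigma\Bigl(\sum_{j=0}^k\gamma_j\bigl(1-x^h_j(h,m(h))\bigr)-\eta\Bigr).
\]
Every term of the sum is nonnegative. If $h(m)=h$, the term indexed by the level of $m$ equals $w(m)$. Also $\eta\le\gamma_k/(8N)=\rho/(8Jn)$.

Lemma~\ref{lem:measure} now gives regret at least $\rho/(16N^2(k+2))$. This is at least the stated bound, because $k+2\le2NK$ by \eqref{eq:depths} and $N\le K$. If $k=d^*$, every market has gap at least $\sigma\eta/(K+1)^2\ge\gamma_k/A$, and $\gamma_k=n^{\alpha_k-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower} for $k=\infty$]
Use one label for each pair $(i,a)$ such that $p_i$ ranks $a$ strictly below its benchmark in some profile of $\D$. We include $a=\emptyset$, which lies below every arm, so $N\le J\le2NK$. For a label $h=(i,a)$, let $i_h=i$ and let $P^h$ be such a profile. As $\D$ is nontrivial, every matching $m$ has an agent $i$ for which $(i,m(i))$ is a label. Take this label as $h(m)$.

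Let $\rho=\sqrt n$, $w\equiv n^{-1/2}$, $\sigma=1/(4J)$ and $\mu^0=0$. Let $x^h(i,a)$ indicate that $p_i$ ranks $a$ at or above its benchmark in $P^h$. Let $y^h(i,a)=q/K$ if $a$ is the $q$th lowest arm of $p_i$ in $P^h$. Define
\[
\mu^h_i(a)=\frac{\sigma}{\sqrt n}\Bigl(x^h(i,a)+\frac{y^h(i,a)}{8J}\Bigr).
\]
Then $P(\mu^h)=P^h$. Condition \eqref{eq:loss} holds because $x^h(i_h,\cdot)$ is $1$ at the benchmark and $0$ at the arm named by $h$. The left side of \eqref{eq:info} is at most $2N\sigma^2/n\le1/(8Jn)$, as required. Lemma~\ref{lem:measure} gives regret at least $\sqrt n/(32J^2)$. The gaps are at least $n^{-1/2}/(32J^2K)\ge n^{-1/2}/A$.
\end{proof}

\subsection{Markets with ties}

Depth also describes the difficulty of an individual market when nothing is known in advance. Let $\nu\in[0,1)^{N\times K}$ be an array of means that may contain ties, and let $\D_\nu$ be the set of profiles obtained by breaking them. The markets near $\nu$ have arbitrarily small gaps if $\nu$ has a tie.

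\begin{corollary}\label{cor:ties}
Suppose $\D_\nu$ is nontrivial with depth $d$. For all sufficiently small $\varepsilon>0$ the following hold.
\begin{enumerate}[label=(\alph*)]
\item The Cheapest-Batch Platform for the domain of all profiles has, in every market within distance $\varepsilon$ of $\nu$,
\[
\max_iR_i^+(n)\le CNK^2\log^3(nK)\,(\varepsilon^{-2}+n^{\alpha_d}).
\]
\item Every platform, even one that knows $\nu$ and $\varepsilon$, has $\max_iR_i^+(n)\ge c\,\varepsilon\,n^{\alpha_d}/(NK)^2$ in some market within distance $\varepsilon$ of $\nu$.
\end{enumerate}
\end{corollary}

\begin{proof}
Distances are in $\|\cdot\|_\infty$. Take $\varepsilon\le1-\max_{i,a}\nu_i(a)$, with $4\varepsilon$ smaller than every positive gap of $\nu$. Every market within $2\varepsilon$ of $\nu$ then has its profile in $\D_\nu$. Shrinking a domain cannot lower its depth, so (a) follows from Theorem~\ref{thm:upper} with $\Gamma=\varepsilon$.

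For (b), let $\theta\in\Theta(\D_\nu)$. The market $\nu+\varepsilon\theta$ has the same profile as $\theta$, and each one-sided loss in it is at least $\varepsilon$ times the corresponding loss in $\theta$. A reward $X$ from $\theta$ can be turned into a reward from $\nu+\varepsilon\theta$ by forming $\nu_i(a)+\varepsilon X+\sqrt{1-\varepsilon^2}\,Z$, with $Z$ an independent standard Gaussian. A platform for the neighborhood of $\nu$ thus yields a platform for $\D_\nu$, and Theorem~\ref{thm:lower} applies.
\end{proof}

So a single platform has the best exponent of one-sided regret near all such $\nu$ simultaneously. Part (b) is stated only for $R_i^+$, because a particular $\nu$ may leave room to repay agents with better arms.

\section{Decentralized learning}

We now remove the platform. Each agent knows its own index, the domain, the horizon and the arms' rankings.

\begin{proposition}\label{prop:decent}
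With partial information, Theorems~\ref{thm:main} and~\ref{thm:upper} remain true. With no information, there is a domain with $N=K=2$ whose minimax regret is at least $n/2$, although a platform achieves $\widetilde O(n^{2/3})$.
\end{proposition}

\begin{proof}
A platform can simulate any decentralized algorithm, so the lower bounds carry over. For the upper bounds, the agents simulate the platform. Before each batch, every agent clips its new empirical means to $[0,1]$, rounds them to multiples of $1/n$, and announces them in binary by selecting one of two fixed arms. Rewards from these rounds are discarded. Each agent announces $K$ numbers at first and one after each batch, which takes $O(NK\log^2n)$ rounds in total. All agents then compute the same matching from the announced values, breaking ties by a fixed rule. Since $1/n\le r_{i,a}/2$, the event \eqref{eq:good} still implies $\mu\in B$, and the rest of the proof is unchanged.

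For the second statement, let both arms prefer $p_1$, and let $\D$ contain all four profiles. If the two claims agree on the ranking of $p_1$, they have the same benchmark matching, which lies in $\M_1$. If they disagree, $p_1$ removes nothing in the first step, so $\mbar_{P^2}\in\M_1$. Hence $d\ge1$, and Theorem~\ref{thm:main} gives the centralized bound.

With no information, $p_1$ is always served and observes nothing that depends on $p_2$. If both of its means were $1/2$, it would select some arm, say $a_1$, at least $n/2$ times in expectation. Now let $\mu_1=(1/2,\,1/2+\varepsilon)$ and $\mu_2=(1,0)$. The benchmark of $p_2$ is $a_1$, so $R_2(n)$ is at least the expected number of rounds in which $p_1$ selects $a_1$. As $\varepsilon\to0$, this expectation tends to a limit of at least $n/2$.
\end{proof}

\section{Related work}

The model and both stable regrets are due to Liu, Mania and Jordan~\cite{LMJ20}. Their two-agent example for the $1/\Delta^2$ dependence is the building block of our Example~\ref{ex:chain}. Sankararaman et al.~\cite{SBS21} proved a lower bound of order $N\log(n)/\Delta^2$. Decentralized algorithms were developed in \cite{LRMJ21,SBS21,BSS21,MMS22}. For general markets, agent-optimal regret $O(K\log(n)/\Delta^2)$ was obtained in \cite{ZWF22,KL23}, and $O(N^2\log(n)/\Delta^2+K\log(n)/\Delta)$ in \cite{KWL24}, with somewhat different definitions of $\Delta$. Xu et al.~\cite{XMWX26} find the exact coefficients of $\log n$ under serial dictatorship when the agents' favorite arms are distinct. These results are sharper than ours in their dependence on $N$, $K$ or $\log n$, but they are not uniform in the gaps.

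The closest work on small gaps is that of Lin et al.~\cite{LMMP24}. They show that in the worst market with ties, only a $\Theta(1/\log N)$ fraction of each agent's best stable payoff can be guaranteed, and they bound regret against that reduced target. We keep the full target and determine when, and how fast, it can be met. Kong et al.~\cite{K25} treat indifference with a pessimal benchmark. Cen and Shah~\cite{CS22} introduce transfers, and Jagadeesan et al.~\cite{JWWJS21} obtain $\widetilde O(\sqrt n)$ bounds for a measure of instability. A lower bound of order $n^{2/3}$ appears in a contextual matching model in \cite{LMPM26}. To our knowledge, no minimax rate strictly between $\sqrt n$ and $n^{2/3}$ had been established for stable regret.

Theorem~\ref{thm:main} is in the spirit of the classification of finite partial monitoring games, where the only rates are $0$, $\sqrt n$, $n^{2/3}$ and $n$ \cite{BFPRS14}. That classification does not apply here: we control $N$ regrets at once, each may be negative, and the benchmark payoff is discontinuous in the means. Lattimore~\cite{L22} exhibited a finite game with rate $n^{4/7}$ under Rustichini's notion of regret. His lower bound also stops the interaction when an information budget is spent, as we do in Lemma~\ref{lem:measure}. Our exponents $\alpha_d$ are familiar from batched bandits \cite{PRCS16,GHRZ19}, where the same recursion results from a limit on the number of batches. Our platform faces no such limit. Choosing actions by weighing loss against information goes back to information-directed sampling \cite{RV14}, and sending statistics through actions is a standard device in multi-player bandits \cite{BP19}.

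\section{Discussion}

We have shown that the cost of competition for bandit learners is governed by an elimination process on the agents' claims. If the process never runs out of matchings, the regret exponent is that of a single agent. If it can run out in the first step, some agent must suffer linear regret in the worst case. Each finite length in between has its own exponent, and one platform attains them all.

Several questions remain. Our upper and lower bounds differ by polynomial factors in $N$, $K$ and $\log n$. We make no claim about the computational cost of finding the depth or the losses $\ell(i,a)$. Our domains are ordinal, and cardinal knowledge could let a platform repay agents in ways that change the rate of $R_i$. The platform also relies on honest reports. Finally, Proposition~\ref{prop:decent} shows that the setting with no information needs a classification of its own.

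\appendix
\section{Proof of Theorem~\ref{thm:all}}\label{app:chain}

\paragraph{The stable matching.}
Fix a profile of $\D_d$. Let $m^*$ give $u_l$ its preferred arm among $a_l$ and $c_l$, give $r_l$ the other one, give $s_l$ the arm $b_l$, and give $z$ the arm $e$. This matching is stable. Indeed, each $b_l$ holds its favorite agent, $a_l$ and $c_l$ are held by their two favorite agents, and $u_l$ does not want the arm of $r_l$.

In any stable matching, every agent does at least as well as in $m^*$. For $u_l$, $s_l$ and $z$, this is because their arms in $m^*$ rank them first. In particular $u_l$ does not hold $m^*(r_l)$, and that arm ranks $r_l$ second, so the statement holds for $r_l$ too. It follows that only $z$ can hold $e$. Since $N=K$, it does. Agent $z$ prefers every $b_l$ to $e$, so stability forces $b_l$ to be held by $s_l$. The arms of $u_l$ and $r_l$ are then determined. Thus $m^*$ is the only stable matching.

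\paragraph{The strict depth is at most $d$.}
Let $P^0$ be the profile in which every $u_l$ prefers $a_l$ to $c_l$. Let $u_l$ claim the profile obtained from $P^0$ by reversing its own comparison, and let all other agents claim $P^0$. In $\M_1$, agent $u_l$ can hold only $b_l$, $a_l$ or $c_l$, and agent $r_l$ can hold only $b_{l-1}$ or $c_l$.

We show by induction on $l=1,\dots,d$ that
\[
c_l\notin G_l(u_l)\qquad\text{and}\qquad G_{l+1}(u_l)\subseteq\{b_l\}.
\]
In every matching of $\M_l$, agent $r_l$ holds $c_l$. For $l=1$ it has no other arm, and for $l>1$ the arm $b_{l-1}$ is held by $u_{l-1}$, by the induction hypothesis. This proves the first statement, and so $G_l(u_l)\subseteq\{a_l,b_l\}$. In its own claim, $u_l$ ranks $a_l$ below its benchmark $c_l$. In every claim it ranks $a_l$ below $b_l$. So $a_l$ is removed if it is present, which proves the second statement.

There is no arm $b_d$, so $\M_{d+1}=\emptyset$. The claims differ only in how each $u_l$ compares $a_l$ with $c_l$, and $c_l\notin G_d(u_l)$. Hence they agree on $G_d$.

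\paragraph{The depth is at least $d$.}
Fix arbitrary claims. We must show $\M_d\ne\emptyset$. Call an index $l$ \emph{disputed} if both orders of $a_l$ and $c_l$ occur for $u_l$ among the claims. We use the following observation.
\begin{quote}
$(*)$ If $l$ is disputed and both $a_l$ and $c_l$ lie in $G_j(u_l)$, then neither lies in $L_j(u_l)$.
\end{quote}
Indeed, by (R2) a removable set containing one of them contains both. One of them is the benchmark of $u_l$ in its own claim, which contradicts (R1).

For $1\le q\le d$, define a complete matching $m^{(q)}$ by $z\mapsto e$ and
\[
\begin{array}{llll}
u_l\mapsto b_l, & r_l\mapsto c_l, & s_l\mapsto a_l & \text{for } l<q,\\[2pt]
u_q\mapsto a_q, & r_q\mapsto c_q, & & \\[2pt]
u_l\mapsto c_l, & r_l\mapsto b_{l-1}, & s_{l-1}\mapsto a_l & \text{for } l>q.
\end{array}
\]
Apart from pairs of the form $(u_l,a_l)$ and $(u_l,c_l)$, every pair here gives the agent at least its benchmark in every profile. By (R1), such a pair never belongs to a removable set.

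Suppose first that every index is disputed. We show by induction on $j$ that $m^{(q)}\in\M_j$ for all $q\ge j$. The case $j=1$ follows from $(*)$, since $G_0$ contains all pairs. Assume the statement for some $j$ with $1\le j<d$. For each $l\ge j+1$, the matchings $m^{(l)}$ and $m^{(l-1)}$ lie in $\M_j$, so $G_j(u_l)$ contains both $a_l$ and $c_l$. For $q\ge j+1$, the matching $m^{(q)}$ uses $(u_l,a_l)$ or $(u_l,c_l)$ only when $l\ge j+1$. By $(*)$ it lies in $\M_{j+1}$. In particular $m^{(d)}\in\M_d$.

Otherwise, let $q$ be the largest undisputed index. All claims give $u_q$ the same benchmark, and likewise $r_q$. Obtain $m'$ from $m^{(q)}$ by giving these two agents their benchmarks. Obtain $m''$ from $m'$ by setting $u_l\mapsto a_l$, $r_l\mapsto c_l$ and $s_{l-1}\mapsto b_{l-1}$ for all $l>q$. Both are complete matchings. By (R1), their only pairs that could belong to a removable set are $(u_l,c_l)$ in $m'$ and $(u_l,a_l)$ in $m''$, for $l>q$. These indices are disputed. So if $m'$ and $m''$ both lie in $\M_j$, then by $(*)$ they both lie in $\M_{j+1}$, and no $\M_j$ is empty.

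The depth is therefore at least $d$ and the strict depth is at most $d$. By \eqref{eq:depths}, both equal $d$. Finally, $\D_d$ is nontrivial, because a matching witnessing triviality would never be removed. \qed

\end{document}
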